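\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\slack}{\operatorname{slack}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\intercal}}
\newcommand{\HS}{H[\bar{S}]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[Tight bounds on the CG-rank in terms of notch and gap]{Tight Bounds on the Chv\'atal-Gomory Rank in Terms of Notch, Gap and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R \subseteq [0,1]^n$ be a polytope whose set $S$ of $0/1$-points has notch $p$ and gap $\Delta$. Benchetrit, Fiorini, Huynh, and Weltge bounded the Chv\'atal-Gomory rank (CG-rank) of $R$ by $p+\Delta-1$. We improve this to $O(p \cdot \min\{n, \log(2+\Delta/p)\})$, and we prove that the new bound is optimal up to an absolute constant for all $4 \le p \le n$ and all $\Delta \ge 1$. The known worst-case rank $\Theta(n^2)$ in the cube is the case where $p$ and $\Delta$ are unrestricted.

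We deduce that sets of notch $4$ can have exponentially large gap, which answers a question of the same authors. We also show that if the vertices outside $S$ induce a subgraph of the cube of treewidth at most $\tau$, then the largest possible CG-rank is $\tau^{1/2+o(1)}$. The previous upper bound was superexponential in $\tau$.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{Chv\'atal-Gomory closure} of a polytope $R \subseteq \R^n$ is the set $R'$ of all $x$ satisfying $a\T x \ge \lceil \min_{y \in R} a\T y \rceil$ for every $a \in \Z^n$. It is a polytope~\cite{DDV} and contains the integer points of $R$. Write $R^{(0)} := R$ and $R^{(q+1)} := (R^{(q)})'$. The \emph{CG-rank} of $R$ is the least $q$ with $R^{(q)} = \conv(R \cap \Z^n)$; it exists by a theorem of Chv\'atal~\cite{Chv}. Throughout, $S$ is a nonempty proper subset of $\{0,1\}^n$, and a \emph{relaxation} of $S$ is a polytope $R \subseteq [0,1]^n$ with $R \cap \{0,1\}^n = S$. We study how large the CG-rank of a relaxation can be, given only a few parameters of $S$.

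In terms of $n$ alone, the answer is known. Eisenbrand \& Schulz~\cite{ES} proved the upper bound $O(n^2 \log n)$, Rothvo{\ss} \& Sanit\`a~\cite{RS} found relaxations of CG-rank $\Omega(n^2)$, and Del Pia~\cite{DP} recently proved the matching upper bound $O(n^2)$.

Bounds that do not involve $n$ were sought by Cornu\'ejols \& Lee~\cite{CL}. Let $\HS$ be the subgraph of the $n$-cube induced by $\bar S := \{0,1\}^n \setminus S$. They showed that the CG-rank is at most $4$ when $\HS$ has treewidth at most $2$. Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW} generalized this by means of two parameters. The \emph{notch} of $S$ is the least $p$ such that $S$ meets all $p$-dimensional faces of $[0,1]^n$. The \emph{gap} of $S$ is the least $\Delta$ such that $\conv(S)$ is the solution set of a system of inequalities
\begin{equation} \label{eq:gap}
\sum_{i \in I} c_i x_i + \sum_{j \in J} c_j (1-x_j) \ge \delta,
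\end{equation}
each having disjoint $I,J \subseteq [n]$, nonnegative integer coefficients, an integer right-hand side $0 \le \delta \le \Delta$, and a bounding hyperplane spanned by $0/1$-points. The main theorem of~\cite{BFHW} says that every relaxation of $S$ has CG-rank at most $p+\Delta-1$. The lower bounds given there are $p-1$ and $\log \Delta/\log n - 1$, which leaves an exponential range for the dependence on $\Delta$.

Our first result makes this dependence logarithmic. It also gives a second bound in which the gap does not appear. We write $\log$ for the binary logarithm and $\log^+ := \max\{0,\log\}$.

\begin{thm} \label{thm:upper}
Let $S$ have notch $p$ and gap $\Delta$, and let $t$ be the largest integer such that $\HS$ contains a subdivision of $K_{t+1}$. Then every relaxation of $S$ has CG-rank at most
\[
\min \Big\{\, 2p \big\lceil \log^+ (\Delta/p) \big\rceil + 3p - 1,\ \ 404\, p\, (t+1) \Big\}.
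\]
\end{thm}

The $n$-cube is $n$-regular, so $t \le n$ and the second bound is $O(pn)$. This refines the order of Del Pia's bound. Our second result shows that Theorem~\ref{thm:upper} is tight in all three parameters at once. Let $f(n,p,\Delta)$ be the largest CG-rank of a relaxation of a set that lies in a cube of dimension at most $n$ and has notch at most $p$ and gap at most $\Delta$.

\begin{thm} \label{thm:tight}
For all integers $4 \le p \le n$ and $\Delta \ge 1$, with absolute implied constants,
\[
f(n,p,\Delta) = \Theta\big( p \cdot \min\{ n,\ \log(2+\Delta/p) \} \big).
\]
\end{thm}

The hypothesis $p \ge 4$ is necessary, since notch at most $3$ forces gap at most $6$ and CG-rank at most $8$~\cite[Sec.~5]{BFHW}. Whether the gap is bounded for $p \in \{4,5,6\}$ was left open there. We show that it is not.

In terms of $\HS$, the bound in~\cite{BFHW} is $t+2t^{t/2}$, and $t$ is at most the treewidth of $\HS$. We obtain the following.

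\begin{cor} \label{cor:graph}
Let $t,\tau \ge 2$. Over all $S$ such that $\HS$ contains no subdivision of $K_{t+2}$, the largest CG-rank of a relaxation is $\Theta(t^2)$. Over all $S$ such that $\HS$ has treewidth at most $\tau$, it is $\Omega(\sqrt{\tau})$ and $O(\sqrt{\tau} \log^2 \tau)$.
\end{cor}

Our proofs use several earlier ideas. Halving the coefficients while inducting over faces is due to Eisenbrand \& Schulz~\cite{ES}. Following a general chain of approximations on all faces simultaneously, at a cost proportional to its total error, is the method of Del Pia~\cite{DP}. Eisenbrand, Fiorini, Rohwedder, and Wei~\cite[Lem.~9]{EFRW} replaced the dimension by a bound $k$ on $\|x\|_1$ over $R$, and showed that a valid inequality $c\T x \le \delta$ with nonzero $c \in \Z^n_{\ge 0}$ then holds after $k(k+1)+2k\lceil \log \|c\|_\infty \rceil$ rounds. In our setting the notch gives such a bound only on the points that remain to be cut off, and this turns out to suffice. For the lower bounds we use the criterion of Rothvo{\ss} \& Sanit\`a~\cite{RS}. Their knapsack examples have notch $\Omega(n)$, and only one inequality of the integer hull is prescribed. We need different constructions, which control the notch and the coefficients of \emph{every} facet.

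\subsubsection*{Paper structure}
Section~\ref{sec:parameters} contains the constructions behind Theorem~\ref{thm:tight} and relates notch and gap to treewidth. The results stated above are proved in Section~\ref{sec:proof}. Section~\ref{sec:apx} treats approximation of the integer hull, and Section~\ref{sec:four} treats sets of notch $4$.

\section{The role of the parameters} \label{sec:parameters}

In this section we build two families of relaxations of large CG-rank from a common gadget. The first is used when $p$ is small compared to $\min\{n,\log(2+\Delta/p)\}$, and the second when it is large. We write $\chi(A)$ for the characteristic vector of a set $A$, and $a(A) := a\T \chi(A)$.

\subsection{Large slack implies large CG-rank}
For a finite set $X$, a point $x^* \in \conv(X)$ and a vector $a$, let
\[
\slack_{X,x^*}(a) := a\T x^* - \min_{x \in X} a\T x \ge 0.
\]
The next lemma is a version of~\cite[Lem.~3]{RS}. We include a proof because we need arbitrary directions $v$ and small values of $g$.

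\begin{lem} \label{lem:descent}
Let $x^* \in \conv(S)$, $v \in \R^n$, $g>0$ and $K \ge 1$. Suppose that
\begin{enumerate}[(a)]
\item $x^*-v \in (0,1)^n$, and $x^* - \varepsilon v \notin \conv(S)$ for all $\varepsilon>0$;
\item $\slack_{S,x^*}(a) \ge \min\{g, a\T v\}$ for all $a \in \Z^n$ with $0 < a\T v \le gK$.
\end{enumerate}
Then $R := \conv(S \cup \{x^*-v\})$ is a relaxation of $S$ of CG-rank greater than $g \ln K$.
\end{lem}

\begin{proof}
By (a), $R$ is a relaxation of $S$. Put $\varepsilon_q := (1+1/g)^{-q}$ and $x^q := x^* - \varepsilon_q v$. It suffices to show that $x^q \in R^{(q)}$ for all integers $0 \le q \le g \ln K$. For such $q$ we have $\varepsilon_q \ge e^{-q/g} \ge 1/K$. The case $q=0$ is clear, so let $q \ge 1$ and assume $x^{q-1} \in R^{(q-1)}$. Fix $a \in \Z^n$ and let $\beta$ be the minimum of $a\T x$ over $R^{(q-1)}$.

If $\varepsilon_q a\T v \le \slack_{S,x^*}(a)$, then $a\T x^q \ge \min_{x \in S} a\T x \ge \lceil \beta \rceil$. Otherwise $a\T v \ge \varepsilon_q a\T v > \slack_{S,x^*}(a)$, and we claim that $\varepsilon_q a\T v \ge g$. This follows from (b) if $a\T v \le gK$, and from $\varepsilon_q \ge 1/K$ if $a\T v > gK$. Therefore
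\[
a\T x^q = a\T x^{q-1} + \varepsilon_q a\T v/g \ge \beta+1 \ge \lceil \beta \rceil. \qedhere
\]
\end{proof}

We will estimate slacks with the following observation.

\begin{lem} \label{lem:median}
Let $1 \le k \le N/2$, and let $\sigma$ be the $k$-th smallest of the numbers $s_1,\dots,s_N$. Then
\[
\frac{k}{N} \sum_{i=1}^N s_i - \min_{|A|=k} \sum_{i \in A} s_i \ge \frac{k}{N} \sum_{i=1}^N |s_i - \sigma|.
\]
\end{lem}

\begin{proof}
After sorting, the left-hand side equals $(1-\frac kN) \sum_{i \le k} (\sigma - s_i) + \frac kN \sum_{i>k} (s_i-\sigma)$.
\end{proof}

\subsection{Short edges imply small gap}
Suppose that $\conv(S)$ is full-dimensional and that each facet has an integer normal vector of $\ell_1$-norm at most $N$. Then the gap of $S$ is at most $N$: write each facet in the form~\eqref{eq:gap} and evaluate it at one of its vertices. The next lemma provides such normal vectors.

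\begin{lem} \label{lem:edges}
Let $X \subseteq \{0,1\}^m$ be the union of at most six sets $X_j$ such that all edges of each $\conv(X_j)$ have Euclidean length at most $\sqrt 6$. If $\conv(X)$ is full-dimensional, then each of its facets has an integer normal vector of $\ell_1$-norm at most $m^{7/2} 6^{m/2}$.
\end{lem}

\begin{proof}
A facet $F$ meets each $\conv(X_j)$ in a possibly empty face, and the direction space of a nonempty face is spanned by its edges. So the direction space of $F$ is spanned by integer vectors of length at most $\sqrt6$, together with at most five differences of $0/1$-points that link these faces. Choose a basis among these vectors. The maximal minors of the resulting $(m-1) \times m$ matrix, suitably signed, form a normal vector of $F$. By Hadamard's inequality, each has absolute value at most $m^{5/2} 6^{m/2}$.
\end{proof}

\subsection{A doubling gadget} \label{sec:gadget}
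From now on $\ell_0$ is a sufficiently large absolute constant, and $\ell \ge \ell_0$. Both are multiples of $4$. In particular, we assume
\begin{equation} \label{eq:large}
\ell\,(e^{\ell/8}+1) \le 2^{\ell/4}, \qquad (4\ell)^{7/2}\, 36^{\ell} \le 64^\ell, \qquad 2^{5\ell/6} < \binom{\ell}{\ell/2}.
\end{equation}
The gadget encodes a binary string, which we find by a Gilbert--Varshamov type count as in the theory of arithmetic codes.

\begin{lem} \label{lem:digits}
There is $(\omega_0,\dots,\omega_{\ell-1}) \in \{0,1\}^\ell$ with exactly $\ell/2$ ones such that
\begin{equation} \label{eq:congruence}
b \sum_{i=0}^{\ell-1} \omega_i 2^i \equiv \sum_{i=0}^{\ell-1} \rho_i 2^i \pmod{2^\ell-1}
\end{equation}
has no solution with $b \in \{1,\dots,2^{\ell/4}\}$, $\rho \in \Z^\ell$ and $\|\rho\|_1 \le \ell/32$.
\end{lem}

\begin{proof}
The number of such $\rho$ is at most
\[
16^{\ell/32} \sum_{\rho \in \Z^\ell} 16^{-\|\rho\|_1} = 2^{\ell/8} (17/15)^\ell \le 2^{\ell/3}.
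\]
Each pair $(b,\rho)$ excludes at most $\gcd(b,2^\ell-1) \le 2^{\ell/4}$ residues for $\sum_i \omega_i 2^i$. So at most $2^{5\ell/6}$ residues are excluded, whereas the strings with $\ell/2$ ones give $\binom{\ell}{\ell/2}$ distinct residues.
\end{proof}

Fix such a string and an integer $1 \le k \le \ell/4$. We use $m := 3\ell+3k \le 4\ell$ coordinates: $u_i,u_i',w_i$ for $0 \le i < \ell$, and three further disjoint sets $Z_0,Z_1,Z_2$ of size $k$. Put $w_\ell := w_0$ and $Z_3 := \emptyset$. Define
\[
A_i := \{u_i,w_{i+1}\}, \qquad B_i := \{u_i',w_{i+1}\}, \qquad C_i := \{u_i,u_i',w_i\},
\]
and group these sets into four families
\[
\mathcal F_0 := \{A_i \mid \omega_i=0\}, \quad \mathcal F_1 := \{A_i \mid \omega_i=1\}, \quad \mathcal F_2 := \{B_i \mid 0 \le i<\ell\}, \quad \mathcal F_3 := \{C_i \mid 0 \le i<\ell\}.
\]
Each family consists of $\ell/2$ or $\ell$ pairwise disjoint sets. Let $L_j$ be the set of characteristic vectors of the unions of $Z_j$ with exactly $k$ members of $\mathcal F_j$, and let $L := L_0 \cup \dots \cup L_3$. Every point of $L$ has exactly $3k$ ones. The polytope $\conv(L_j)$ is an affine copy of a hypersimplex. Its edges exchange one member of $\mathcal F_j$ for another, so they have length at most $\sqrt6$.

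Let $x^*$ be the average of the barycenters of $L_0,\dots,L_3$. Finally, choose $i_0,i_1$ with $\omega_{i_0}=0$ and $\omega_{i_1}=1$, and put $v := \chi(A_{i_1}) - \chi(A_{i_0})$.

\begin{lem} \label{lem:gadget}
The following hold.
\begin{enumerate}[(i)]
\item All entries of $x^*$ lie in $[\frac{k}{2\ell}, \frac14]$.
\item There is $\varphi \in \R^m$ with $\varphi\T v = 1$ and $\varphi\T x = 0$ for all $x \in L$.
\item If $a \in \Z^m$ and $a\T v \le \ell e^{\ell/8}$, then $\slack_{L,x^*}(a) \ge \frac{k}{4\ell} \min\{\frac{\ell}{32}, a\T v\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The entries at $u_i$, $u_i'$, $w_i$ are $\frac{3k}{4\ell}$, $\frac{k}{2\ell}$, $\frac{k}{\ell}$, and all other entries are $\frac14$.

(ii) The cyclic system $2\varphi_{w_{i+1}} - \varphi_{w_i} = \omega_i$ is strictly diagonally dominant, so it has a solution. Put $\varphi_{u_i} := \omega_i - \varphi_{w_{i+1}}$ and $\varphi_{u'_i} := -\varphi_{w_{i+1}}$. Then $\varphi(A_i) = \omega_i$ and $\varphi(B_i) = \varphi(C_i) = 0$. It remains to let $\varphi$ be $-1$ on $Z_1$ and $0$ on $Z_0 \cup Z_2$.

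(iii) Let $\sigma_j \in \Z$ be the $k$-th smallest of the values $a(F)$ with $F \in \mathcal F_j$. Write
\[
a(A_i) = \sigma_{\omega_i} + \alpha_i, \qquad a(B_i) = \sigma_2 + \beta_i, \qquad a(C_i) = \sigma_3 + \gamma_i,
\]
and let $\Gamma := \sum_i (|\alpha_i|+|\beta_i|+|\gamma_i|)$. The minimum of $a\T x$ over $L$ is at most the average of its minima over $L_0,\dots,L_3$. Applying Lemma~\ref{lem:median} to each family therefore gives $\slack_{L,x^*}(a) \ge \frac{k}{4\ell} \Gamma$.

Suppose for a contradiction that $\Gamma < \min\{\ell/32, a\T v\}$, and put $b := \sigma_1-\sigma_0$. Since $a\T v = b + \alpha_{i_1} - \alpha_{i_0}$, we have $|b - a\T v| \le \Gamma$. With~\eqref{eq:large}, this gives $1 \le b \le 2^{\ell/4}$. Let $\rho_i := \gamma_i - \alpha_i - \beta_i$, so that $\|\rho\|_1 \le \Gamma < \ell/32$. For every $i$,
\[
2a_{w_{i+1}} - a_{w_i} = a(A_i)+a(B_i)-a(C_i) = (\sigma_0+\sigma_2-\sigma_3) + b\,\omega_i - \rho_i.
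\]
Multiply by $2^i$ and sum over $0 \le i<\ell$. The left-hand side telescopes to $(2^\ell-1)a_{w_0}$, and the term in parentheses also contributes a multiple of $2^\ell-1$. So $(b,\rho)$ solves~\eqref{eq:congruence}, a contradiction.
\end{proof}

\subsection{Small notch allows large CG-rank}
To make the notch small, we add all points above the level of the gadget.

\begin{prop} \label{prop:smallnotch}
For every integer $1 \le k \le \ell/4$ there is a set $S \subseteq \{0,1\}^{3\ell+3k}$ with notch at most $3k+1$ and gap at most $64^\ell$ that has a relaxation of CG-rank greater than $2^{-10} k\ell$.
\end{prop}

\begin{proof}
Let $U := \{x \in \{0,1\}^m \mid \|x\|_1 \ge 3k+1\}$ and $S := L \cup U$. Every face of dimension $3k+1$ meets $U$, which bounds the notch. The polytope $\conv(U)$ is full-dimensional, and its edges are edges of the cube or of a hypersimplex. By Lemma~\ref{lem:edges} and~\eqref{eq:large}, the gap is at most $64^\ell$.

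We apply Lemma~\ref{lem:descent} to the point $x^*$ and the direction $\hat v := \frac{k}{4\ell} v$, with $g := k/128$ and $K := e^{\ell/8}$. By Lemma~\ref{lem:gadget}(i), $x^*-\hat v \in (0,1)^m$. For $\varepsilon>0$, the entries of $x^* - \varepsilon \hat v$ sum to $3k$. If this point were in $\conv(S)$, it would thus be in $\conv(L)$, contrary to Lemma~\ref{lem:gadget}(ii). This proves (a). If $a \in \Z^m$ and $a\T \hat v \le gK$, then $a\T v \le \ell K/32$, and Lemma~\ref{lem:gadget}(iii) gives
\[
\slack_{S,x^*}(a) \ge \slack_{L,x^*}(a) \ge \min\{g, a\T \hat v\}.
\]
This proves (b), and $g \ln K = 2^{-10}k\ell$.
\end{proof}

\subsection{Small gap allows large CG-rank}
Next we couple $r$ copies of the gadget by a single inequality. This multiplies our lower bound on the CG-rank by $\Omega(r)$, and our upper bound on the gap by only $r$.

\begin{prop} \label{prop:smallgap}
For every even $r \ge 2$ there is a set $S$ in a cube of dimension at most $4r\ell$, with gap at most $r\, 64^\ell$, that has a relaxation of CG-rank greater than $2^{-18} r \ell^2$.
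\end{prop}

\begin{proof}
Take $k := \ell/4$. Choose $x^0 \in L_0$ whose support contains $A_{i_0}$, and put $y := x^0+v$. The sets $A_i$ are pairwise disjoint, so $y \in \{0,1\}^m$. Since $|\mathcal F_0| = 2k$, the barycenter of $L_0$ is the midpoint of $x^0$ and another point of $L_0$. Hence $x^*$ is a convex combination of points of $L$ in which $x^0$ has weight $1/8$, and so
\begin{equation} \label{eq:x0}
0 \le a\T x^0 - \min_{x \in L} a\T x \le 8 \slack_{L,x^*}(a) \qquad \text{for all } a \in \R^m.
\end{equation}

By Lemma~\ref{lem:gadget}(ii), $y$ is not in the affine hull of $L$. Extend $L \cup \{y\}$ to a full-dimensional set by adding points of $\{0,e_1,\dots,e_m\}$, each of which raises the dimension. Let $X$ be the set of added points. Then $P := \conv(L \cup X \cup \{y\})$ is a pyramid with apex $y$. Let $z$ be the affine function that is $0$ on $L \cup X$ and $1$ at $y$. Define
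\[
Q := \Big\{ (x^1,\dots,x^r) \in P^r \Bigm| \sum_{j=1}^r z(x^j) \ge r/2 \Big\}, \qquad S := Q \cap \{0,1\}^{rm}.
\]
The function $\sum_j z(x^j)$ is integer at the vertices of $P^r$. It changes by at most $1$ along an edge of $P^r$, since only one block moves. So the added inequality creates no new vertex, and $Q = \conv(S)$. Also, $Q$ is full-dimensional because $(y,\dots,y)$ satisfies that inequality strictly.

Apply Lemma~\ref{lem:edges} to $L_0,\dots,L_3,X,\{y\}$. Each facet of $P$, including its base $z=0$, has an integer normal vector of $\ell_1$-norm at most $64^\ell$. Each facet of $Q$ comes from a facet of one block or from the added inequality, whose normal vector consists of $r$ copies of that of the base. So the gap of $S$ is at most $r\,64^\ell$.

We apply Lemma~\ref{lem:descent} with
\[
\hat x := \big(\tfrac{x^*+y}{2},\dots,\tfrac{x^*+y}{2}\big), \qquad \hat v := 2^{-11}(v,\dots,v), \qquad g := 2^{-15} r\ell, \qquad K := e^{\ell/8}.
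\]
The entries of $\hat x$ lie in $[\frac1{16},\frac58]$, and $\hat x \in Q$ satisfies the added inequality with equality. Since $z(x^0+v)-z(x^0)=1$, moving in direction $-\hat v$ violates it. This proves (a).

For (b), let $a = (a^1,\dots,a^r)$ be an integer vector with $0 < a\T \hat v \le gK$. Put
\[
h_j := \min_{x \in L} (a^j)\T x, \qquad s_j := \slack_{L,x^*}(a^j), \qquad \xi_j := (a^j)\T y - h_j, \qquad \beta_j := (a^j)\T v.
\]
Let $\beta$ be the average of the $\beta_j$. Then $a\T \hat v = 2^{-11} r\beta$, so $0 < \beta \le \ell K/16$.

We have $a\T \hat x = \sum_j (h_j + s_j/2 + \xi_j/2)$. We obtain a point of $S$ by placing $y$ in any $r/2$ blocks, and a minimizer of $(a^j)\T x$ over $L$ in each other block $j$. By Lemma~\ref{lem:median}, there is thus a number $\sigma$ with
\[
\slack_{S,\hat x}(a) \ge \frac12 \sum_j \big(s_j + |\xi_j - \sigma|\big).
\]
By~\eqref{eq:x0}, $|\xi_j - \beta_j| \le 8 s_j$. Moreover $r|\beta-\sigma| \le \sum_j |\beta_j-\sigma|$, so $\sum_j |\beta_j-\beta| \le 2\sum_j |\beta_j-\sigma|$. Hence
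\begin{equation} \label{eq:blocks}
\sum_j \big(s_j + |\beta_j-\beta|\big) \le \sum_j \big(17 s_j + 2|\xi_j-\sigma|\big) \le 64 \slack_{S,\hat x}(a).
\end{equation}
Each term on the left is at least $\frac1{32} \min\{\frac{\ell}{16},\beta\}$. This is clear if $|\beta_j-\beta| \ge \beta/2$. Otherwise $\beta/2 \le \beta_j \le \ell K$, and Lemma~\ref{lem:gadget}(iii) gives $s_j \ge \frac1{16}\min\{\frac{\ell}{32},\frac\beta2\}$. Now~\eqref{eq:blocks} yields
\[
\slack_{S,\hat x}(a) \ge 2^{-11} r \min\{\ell/16,\beta\} = \min\{g, a\T \hat v\}.
\]
This proves (b), and $g \ln K = 2^{-18} r\ell^2$.
\end{proof}

\subsection{Small treewidth implies small notch and gap} \label{sec:tw}
Flipping a coordinate, that is, replacing $x_i$ by $1-x_i$, preserves all our parameters and commutes with the closure. After flipping and scaling, an inequality with $\delta \ge 1$ from the definition of the gap reads
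\begin{equation} \label{eq:normal}
c\T x \ge 1, \qquad c \in \R^n_{\ge 0}.
\end{equation}
We call $x \in \{0,1\}^n$ \emph{tight} if $c\T x = 1$. By assumption the tight points span this hyperplane, so they span $\R^n$ linearly.

We use two facts from~\cite[Sec.~2.5]{BFHW}, with $t$ as in Theorem~\ref{thm:upper}. First, $p \le t+1$. Second, at most $t$ indices $i$ have $c_i<1/2$. Both hold because the points of a $d$-cube with at most two ones form a subdivision of $K_{d+1}$. The next lemma sharpens the determinant estimate given there.

\begin{lem} \label{lem:tw}
If $\HS$ has treewidth at most $\tau$, where $\tau \ge 2$, then $S$ has notch $p = O(\log \tau)$ and gap $\Delta \le \tau^{O(\sqrt\tau)}$.
\end{lem}

\begin{proof}
The graph $\HS$ contains a $(p-1)$-cube. Taking a product of two Hamiltonian paths, we find in it a square grid of side $2^{\lfloor (p-1)/2 \rfloor}$. A grid of side $s \ge 2$ has treewidth $s$, so $p = O(\log\tau)$.

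Consider an inequality~\eqref{eq:normal}. Let $D := \{i \mid c_i<1/3\}$ and $d := |D|$. We first show $d = O(\sqrt\tau)$, for which we may assume $d \ge 3$. All pairs and triples in $D$ give points of $\bar S$. Take a tree-decomposition of width at most $\tau$ of the graph they induce, and replace each triple in each bag by its three pairs. The result is a tree-decomposition of the line graph of $K_d$ with bags of size at most $3(\tau+1)$. That line graph has treewidth $\Theta(d^2)$~\cite{HW}, so $d = O(\sqrt \tau)$.

Let $D' := \{i \mid c_i \in \{0,\frac13,\frac12\}\}$. The vector $c$ is the unique solution $\gamma$ of the equations $\gamma_i = c_i$ for $i \in D'$, and $x\T\gamma = 1$ for the tight points $x$ whose support is not contained in $D'$. Each such $x$ has at most two ones outside $D$. If it has two, then one of them is at an index with $c_i<1/2$. Choose $n$ independent equations and order them as
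\[
\begin{pmatrix} M_{11} & M_{12} \\ M_{21} & M_{22} \end{pmatrix} c = \begin{pmatrix} b_1 \\ b_2 \end{pmatrix} \in \tfrac16 \Z^n,
\]
where the first block of columns is indexed by $D$, and $M_{22}$ is square and nonsingular.

View the rows of $M_{22}$ as the edges of a graph on $[n] \setminus D$, where a row with a single one is a loop. By nonsingularity, each component has exactly one cycle, which is a loop or has odd length. The at most $t \le \tau$ indices with $c_i<1/2$ cover all edges other than loops, so paths and cycles have at most $2\tau$ edges. A system with matrix $M_{22}$ is solved by first solving on each cycle and then propagating along paths. Thus each row of $M_{22}^{-1}$ has entries in $\{0,\pm\frac12,\pm1\}$, of which at most $4\tau$ are nonzero.

It follows that $M := 2(M_{11} - M_{12}M_{22}^{-1}M_{21})$ is a nonsingular integer $d \times d$ matrix with entries of absolute value at most $16\tau+2$. Furthermore,
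\[
M c_D = 2(b_1 - M_{12}M_{22}^{-1}b_2) \in \tfrac16\Z^d, \qquad c_{[n] \setminus D} = M_{22}^{-1}(b_2 - M_{21}c_D).
\]
So $12\,|\det M|\,c$ is an integer vector, where $\det M := 1$ if $d=0$. Since $|\det M| \le d!\,(16\tau+2)^d \le \tau^{O(\sqrt\tau)}$, the bound on the gap follows.
\end{proof}

\section{Proofs of the Main Theorems} \label{sec:proof}

Let $S$ have notch $p$, so that $1 \le p \le n$, and let $R$ be a relaxation of $S$. The notch enters the upper bounds only through the following lemma.

\begin{lem} \label{lem:mass}
Let $c \in \R^n_{\ge0}$, let $c\T x \ge \delta$ be valid for $S$, and let $x \in [0,1]^n$. If $\|x\|_1 \ge p$, then $c\T x \ge \delta$. If $\|x\|_1>p$ and $\delta>0$, then $c\T x>\delta$.
\end{lem}

\begin{proof}
For every $T \subseteq [n]$ of size $p$, some point of $S$ has support contained in $T$, so $c(T) \ge \delta$. If $\|x\|_1 \ge p$, then $px/\|x\|_1$ is a convex combination of these vectors $\chi(T)$. Hence $c\T x \ge \max\{0,\delta\|x\|_1/p\}$.
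\end{proof}

We also need the standard behavior of the closure on faces. Let $Q$ be a polytope, let $u\T x \ge \beta$ be valid for $Q$ with $u,\beta$ integer, and let $G := \{x \in Q \mid u\T x = \beta\}$. With $\emptyset' := \emptyset$, we have
\begin{equation} \label{eq:face}
Q' \cap G \subseteq G'.
\end{equation}
Indeed, suppose $a\T x > \alpha-1$ on $G$, with $a,\alpha$ integer. For a large integer $\mu$, the inequality $a\T x + \mu(u\T x-\beta) > \alpha-1$ holds at all vertices of $Q$. Its left-hand side is then at least $\alpha$ on $Q'$.

A \emph{chain} is a sequence of inequalities $a_j\T x \ge b_j$, $j=0,\dots,N$, together with positive integers $E_0,\dots,E_N$, such that
\begin{itemize}
\item $a_j \in \Z^n_{\ge0}$, $b_j \in \Z$, and each inequality is valid for $S$;
\item $b_0 \le E_0$;
\item for $j \ge 1$, every $x \in [0,1]^n$ with $a_{j-1}\T x \ge b_{j-1}$ satisfies $a_j\T x \ge b_j - E_j$.
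\end{itemize}
The next lemma is a counterpart of~\cite[Lem.~3]{DP} in which the notch replaces the dimension.

\begin{lem} \label{lem:chain}
The last inequality of a chain is valid for $R^{(2E+p-1)}$, where $E := \sum_j E_j$.
\end{lem}

\begin{proof}
Replace the $j$-th inequality by $E_j$ copies with right-hand sides $b_j-E_j+1,\dots,b_j$. Renumber the resulting inequalities as $a_i\T x \ge b_i$ for $i \in [E]$. All are valid for $S$. On the cube, $a_1\T x \ge b_1-1$ always holds, and the $(i-1)$-th inequality implies $a_i\T x \ge b_i-1$.

For $T \subseteq [n]$ with $|T| \le p$, let $F_T := \{x \in [0,1]^n \mid x_h=1 \ \forall\, h \in T\}$. We claim that
\begin{equation} \label{eq:claim}
a_i\T x > b_i-1 \quad \text{on } R^{(q)} \cap F_T, \qquad \text{where } q = q(i,T) := 2i-2+p-|T|.
\end{equation}
By~\eqref{eq:face}, this implies $a_i\T x \ge b_i$ on $R^{(q+1)} \cap F_T$. The case $(i,T) = (E,\emptyset)$ therefore gives the lemma.

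We prove~\eqref{eq:claim} by induction on $q$. If $|T|=p$, it follows from Lemma~\ref{lem:mass}. Otherwise $q \ge 1$, and we put $Q := R^{(q-1)} \cap F_T$. If $i \ge 2$, then the $(i-1)$-th inequality holds on $Q$, because $q(i-1,T) = q-2$. So $a_i\T x \ge b_i-1$ is valid for $Q$ in all cases. Let $G$ be the face of $Q$ where equality holds.

For $h \notin T$ we have $q(i,T \cup \{h\}) = q-1$, so $x_h<1$ on $G$ by induction. Thus $x_h \le 0$ on $G'$, and $G' \subseteq G \cap \{\chi(T)\}$. But $G$ contains no $0/1$-point, since such a point would lie in $S$ and violate $a_i\T x \ge b_i$. So $G' = \emptyset$. Two applications of~\eqref{eq:face} give $R^{(q)} \cap F_T \subseteq Q'$ and $Q' \cap G = \emptyset$, which proves~\eqref{eq:claim}.
\end{proof}

Our first chain is obtained by halving.

\begin{lem} \label{lem:halving}
Let $c \in \Z^n_{\ge0}$ and $\delta \in \Z_{\ge1}$. If $c\T x \ge \delta$ is valid for $S$, then it is valid for $R^{(2pN+3p-1)}$, where $N := \lceil \log^+(\delta/p) \rceil$.
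\end{lem}

\begin{proof}
For $0 \le j \le N$, let $a_j := \lceil 2^{j-N}c \rceil$, rounded entrywise, and $b_j := \lceil 2^{j-N}\delta \rceil$. These inequalities are valid for $S$, and $b_0 \le p$. For $j \ge 1$ we have $a_j \ge 2a_{j-1} - \mathbf 1$ and $b_j \le 2b_{j-1}$. Let $x \in [0,1]^n$ satisfy $a_{j-1}\T x \ge b_{j-1}$. If $\|x\|_1 \ge p$, then $a_j\T x \ge b_j$ by Lemma~\ref{lem:mass}. Otherwise $a_j\T x \ge 2b_{j-1} - p \ge b_j-p$. So Lemma~\ref{lem:chain} applies with $E_j = p$ for all $j$.
\end{proof}

For the second chain we choose the scaling factors so that the rounding errors are summable. This is possible by a multiscale form of Dirichlet's pigeonhole argument. Del Pia's bound~\cite{DP} likewise rests on a chain of small total error, and we claim no novelty for the next lemma.

\begin{lem} \label{lem:dirichlet}
For every $\theta \in \R^d$ there are $\lambda_j \in [\frac23 4^j, \frac43 4^j]$, $j \ge 0$, such that the $\ell_\infty$-distances $\eta_j$ from $\lambda_j\theta$ to $\Z^d$ satisfy $\sum_{j \ge 0} \eta_j \le 2d$.
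\end{lem}

\begin{proof}
Choose each $\lambda_j$ in its interval so as to minimize $\eta_j$. We claim that for each integer $s \ge 1$, at most $ds$ indices have $\eta_j \ge 2^{-s}$. Otherwise, take $ds+1$ such indices, and consider the points $(\sum_{j \in A} 4^j)\theta$ modulo $\Z^d$ for all subsets $A$ of them. Two distinct subsets give points in the same one of the $2^{ds}$ half-open boxes of side $2^{-s}$ that partition $[0,1)^d$. Let $\lambda$ be the absolute difference of their sums, and let $j$ be the largest index in their symmetric difference. Then $|\lambda-4^j| \le 4^j/3$, and $\lambda\theta$ has distance less than $2^{-s}$ from $\Z^d$. This contradicts $\eta_j \ge 2^{-s}$.

Each $\eta_j \in [0,\frac12]$ is at most the sum of those $2^{-s}$, $s \ge 1$, that do not exceed it. Hence $\sum_j \eta_j \le \sum_{s \ge 1} ds\,2^{-s} = 2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
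Take a description of $\conv(S)$ as in the definition of the gap. Its inequalities with $\delta=0$ hold on the cube. After flipping coordinates, Lemma~\ref{lem:halving} applies to each of the others. This proves the first bound.

For the second bound, write one of these inequalities in the form~\eqref{eq:normal}. Let $D := \{i \mid c_i<1/2\}$, and recall that $|D| \le t$. Let $W := \{x \in [0,1]^n \mid c\T x \le 1\}$. By Lemma~\ref{lem:mass} and the definition of $D$,
\begin{equation} \label{eq:W}
\|x\|_1 \le p \quad \text{and} \quad \sum_{i \notin D} x_i \le 2 \qquad \text{for all } x \in W.
\end{equation}

Let $i \notin D$. The tight points span $\R^n$, so one of them has $x_i=1$. If it has a second one outside $D$, then $c_i = 1/2$. Otherwise $c_i = 1-c(T)$ for some $T \subseteq D$, and $|T| \le p-1$ by~\eqref{eq:W}. In both cases, $c_i$ is an integer combination of the entries of $\theta := (\frac12,(c_h)_{h \in D})$ whose coefficients have absolute sum at most $p+1$.

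Apply Lemma~\ref{lem:dirichlet} to $\theta$, and obtain $a_j \in \Z^n_{\ge0}$ by rounding each entry of $\lambda_j c$ to a nearest integer. The rounding error is at most $\eta_j$ on $D$ and at most $(p+1)\eta_j$ elsewhere. Put $\varepsilon_j := 5p\eta_j$. By~\eqref{eq:W}, and since $p+2(p+1) \le 5p$,
\begin{equation} \label{eq:error}
|a_j\T x - \lambda_j c\T x| \le \varepsilon_j \quad \text{for all } x \in W, \qquad \text{and} \qquad \sum_{j \ge 0} \varepsilon_j \le 10p(t+1).
\end{equation}
Let $b_j := \lceil \lambda_j - \varepsilon_j \rceil$, and let $N$ be the first index with $\varepsilon_N<1/2$. We show that the inequalities $a_j\T x \ge b_j$ for $0 \le j \le N$ form a chain.

If $x \in [0,1]^n$ has $c\T x \ge 1$, then applying~\eqref{eq:error} to $x/(c\T x)$ gives
\begin{equation} \label{eq:outside}
a_j\T x \ge \lambda_j - \varepsilon_j > b_j-1.
\end{equation}
By integrality, $a_j\T x \ge b_j$ is thus valid for $S$. Since $\lambda_0 \le 4/3$, we can take $E_0 := 2$. Now let $1 \le j \le N$, and let $x \in W$ satisfy $a_{j-1}\T x \ge b_{j-1}$. Then $c\T x \ge 1 - 2\varepsilon_{j-1}/\lambda_{j-1}$ by~\eqref{eq:error}. As $\lambda_j \le 8\lambda_{j-1}$, we get
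\[
a_j\T x \ge \lambda_j - 16\varepsilon_{j-1} - \varepsilon_j > b_j - 1 - 16\varepsilon_{j-1}.
\]
Points of the cube outside $W$ are covered by~\eqref{eq:outside}. So we can take $E_j := \lceil 1+16\varepsilon_{j-1} \rceil$. This is at most $20\varepsilon_{j-1}$, because $\varepsilon_{j-1} \ge 1/2$. Altogether $\sum_j E_j \le 2+200p(t+1)$.

It remains to identify the last inequality. For a tight point $x$, the integer $a_N\T x$ lies in the interval $[\lambda_N-\varepsilon_N, \lambda_N+\varepsilon_N]$, which has length less than $1$. So $a_N\T x = b_N = b_N c\T x$. The tight points span $\R^n$, whence $a_N = b_N c$. Also $b_N \ge 1$, since $\lambda_N \ge 2/3 > \varepsilon_N$. Thus the chain ends in a positive multiple of~\eqref{eq:normal}. By Lemma~\ref{lem:chain}, this inequality is valid after at most $400p(t+1)+p+3 \le 404p(t+1)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
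Let $\mu := \min\{n,\log(2+\Delta/p)\}$. The bound $f(n,p,\Delta) = O(p\mu)$ follows from Theorem~\ref{thm:upper}, since $t \le n$ and $p\mu$ is nondecreasing in each of $n$, $p$ and $\Delta$.

For the lower bound, suppose first that $\mu<8\ell_0$. A single vertex of $\{0,1\}^p$ has notch $p$ and gap $1$. Every set of notch $p$ has a relaxation of CG-rank at least $p-1$~\cite[Sec.~2.1]{BFHW}, and here $p-1 = \Omega(p\mu)$.

Now suppose $\mu \ge 8\ell_0$, and put $\ell := 4\lfloor \mu/32 \rfloor$. Then $\ell \ge \ell_0$ and $\mu/16 \le \ell \le \mu/8$. In particular,
\[
4\ell \le n \qquad \text{and} \qquad 64^\ell \le 2^{8\ell}-2 \le \Delta/p.
\]
If $p \le 8\ell$, apply Proposition~\ref{prop:smallnotch} with $k := \min\{\lfloor (p-1)/3 \rfloor, \ell/4\}$. Since $p \ge 4$, we have $k \ge p/32$. The dimension is at most $n$, the notch is at most $p$, the gap is at most $\Delta$, and the CG-rank is $\Omega(k\ell) = \Omega(p\mu)$.

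If $p>8\ell$, apply Proposition~\ref{prop:smallgap} with $r := 2\lfloor p/(8\ell) \rfloor$, so that $p/(8\ell) \le r \le p/(4\ell)$. The dimension, and hence the notch, is at most $4r\ell \le p \le n$. The gap is at most $r\,64^\ell \le \Delta$, and the CG-rank is $\Omega(r\ell^2) = \Omega(p\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
If $\HS$ has no subdivision of $K_{t+2}$, then $p \le t+1$, and Theorem~\ref{thm:upper} bounds the CG-rank by $404(t+1)^2$. Every set in a cube of dimension at most $t$ satisfies this hypothesis, so the lower bound $\Omega(t^2)$ follows from~\cite{RS} or from Theorem~\ref{thm:tight}.

For treewidth, the upper bound follows from Lemma~\ref{lem:tw} and the first bound of Theorem~\ref{thm:upper}. For the lower bound, take the set constructed in Proposition~\ref{prop:smallnotch} with $k=1$. All points of $\bar S$ have at most three ones, so those with zero or two ones form a vertex cover of $\HS$. Hence the treewidth is $O(\ell^2)$, while the CG-rank is $\Omega(\ell)$.
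\end{proof}

\section{Approximating the Integer Hull in Few Rounds} \label{sec:apx}

It is shown in~\cite[Sec.~4]{BFHW} that about $p/\varepsilon$ rounds recover the valid inequalities up to a factor $1-\varepsilon$, whatever the gap. We reduce the dependence on $1/\varepsilon$ to a logarithm. A related bound for packing polytopes is~\cite[Thm.~3]{EFRW}.

\begin{cor}
Let $S$ have notch $p$, let $R$ be a relaxation of $S$, and let $\varepsilon \in (0,1)$. Consider any inequality of the form~\eqref{eq:gap}, with nonnegative real coefficients and $\delta>0$, that is valid for $S$. With $\delta$ replaced by $(1-\varepsilon)\delta$, it is valid for $R^{(q)}$, where $q := 2p\lceil \log(1/\varepsilon) \rceil + 3p-1$.
\end{cor}

\begin{proof}
We may assume that the inequality is $c\T x \ge 1$ with $c \ge 0$. Let $\lambda := p\,2^{\lceil \log(1/\varepsilon) \rceil}$. By Lemma~\ref{lem:halving}, $\lceil \lambda c \rceil\T x \ge \lambda$ is valid for $R^{(q)}$. If $x \in R^{(q)}$ and $c\T x<1$, then $\|x\|_1<p$ by Lemma~\ref{lem:mass}. So $\lambda c\T x \ge \lambda - p \ge (1-\varepsilon)\lambda$.
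\end{proof}

\section{The notch-$4$ case} \label{sec:four}

The examples of unbounded gap in~\cite[Sec.~2.4]{BFHW} have notch at most $7$ and come with the lower bound $\Omega(n/\log n)$ on the CG-rank. Theorem~\ref{thm:tight} shows that the worst-case CG-rank is $\Theta(n)$ for every fixed bound $p \ge 4$ on the notch. The gap becomes unbounded at the same value of $p$.

\begin{cor}
For every fixed $p \ge 4$ and infinitely many $n$, there is a set $S \subseteq \{0,1\}^n$ with notch exactly $p$ and gap $2^{\Omega(n)}$.
\end{cor}

\begin{proof}
Take the full-dimensional set constructed in Proposition~\ref{prop:smallnotch} with $k=1$. It lies in dimension $3\ell+3$, has notch at most $4$, and has a relaxation of CG-rank $\Omega(\ell)$. By Theorem~\ref{thm:upper}, its gap is $2^{\Omega(\ell)}$. For large $\ell$ its notch is exactly $4$, because a smaller notch forces gap at most $6$~\cite[Sec.~5]{BFHW}. Taking the product with $\{0,1\}^{p-4}$ raises the notch to $p$ and preserves the gap.
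\end{proof}

These sets of notch $4$ also give the lower bound for treewidth in Corollary~\ref{cor:graph}. We leave open whether the factor $\log^2\tau$ in the corresponding upper bound can be removed.

\begin{thebibliography}{9}

\bibitem{BFHW} Y.~Benchetrit, S.~Fiorini, T.~Huynh, and S.~Weltge, \emph{Characterizing polytopes in the $0/1$-cube with bounded Chv\'atal-Gomory rank}, Math. Oper. Res. \textbf{43} (2018), 718--725. arXiv:1611.06593.

\bibitem{Chv} V.~Chv\'atal, \emph{Edmonds polytopes and a hierarchy of combinatorial problems}, Discrete Math. \textbf{4} (1973), 305--337.

\bibitem{CL} G.~Cornu\'ejols and D.~Lee, \emph{On some polytopes contained in the $0,1$ hypercube that have a small Chv\'atal rank}, Proceedings of IPCO 2016, Springer, 2016.

\bibitem{DDV} D.~Dadush, S.~S. Dey, and J.~P. Vielma, \emph{On the Chv\'atal-Gomory closure of a compact convex set}, Math. Program. \textbf{145} (2014), 327--348.

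\bibitem{DP} A.~Del Pia, \emph{A quadratic upper bound on the Chv\'atal rank of polytopes in the $0/1$-cube}, arXiv:2609.32210, 2026.

\bibitem{EFRW} F.~Eisenbrand, S.~Fiorini, L.~Rohwedder, and J.~Wei, \emph{Polyhedral extended formulations that approximate the Gomory closure for packing problems}, arXiv:2607.09222, 2026.

\bibitem{ES} F.~Eisenbrand and A.~S. Schulz, \emph{Bounds on the Chv\'atal rank of polytopes in the $0/1$-cube}, Combinatorica \textbf{23} (2003), 245--261.

\bibitem{HW} D.~J. Harvey and D.~R. Wood, \emph{Treewidth of the line graph of a complete graph}, J. Graph Theory \textbf{79} (2015), 48--54. See also arXiv:1210.8205.

\bibitem{RS} T.~Rothvo{\ss} and L.~Sanit\`a, \emph{$0/1$ polytopes with quadratic Chv\'atal rank}, Oper. Res. \textbf{65} (2017), 212--220. Numbering as in arXiv:1204.4753.

\end{thebibliography}

\end{document}
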